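\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\imace}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rr}{r}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\title{\bf Regularity radius: A randomized $n/\log n$ approximation and its optimality under Gap-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularity radius $\rr(A,\Delta)$ is the distance from a real $n\times n$ matrix $A$ to singularity, measured entrywise with weights $\Delta\geq0$. Hartman and Hlad\'ik showed that its finiteness can be decided in polynomial time. For general weights, the best known polynomial-time estimate of its value has ratio $n$ and comes from Zhang's recent proof of Rump's conjecture. We give a randomized algorithm that, for rational data and any $\alpha>1$, approximates the radius within the factor $\alpha$ in time $2^{O(n/\alpha)}$ times a polynomial in the input size. It decides finiteness without error and certifies each finite answer by a singular matrix. In particular, the ratio $\eps n/\log n$ is attainable in randomized polynomial time for every fixed $\eps>0$ and large $n$. Assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH), we prove matching lower bounds, already for $\Delta=I$: no polynomial algorithm has ratio $o(n/\log n)$, and the exponent $n/\alpha$ is optimal up to a constant factor for every nondecreasing, efficiently computable $\alpha=o(n/\log n)$. The algorithm rests on a new bound that compares the radius with the radii obtained when only a few rows may be perturbed.
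\end{abstract}

\paragraph{AMS} 15A60, 65G40, 68Q17, 68W25.

\section{Introduction}

When the entries of a matrix are known only up to given tolerances, one wants to know how far the tolerances can be inflated before the matrix may become singular. Let $A,\Delta\in\R^{n\times n}$ with $\Delta\geq0$; inequalities and absolute values are understood entrywise. The interval matrix $\imace{A}_{\delta\Delta}:=[A-\delta\Delta,A+\delta\Delta]$ is \emph{singular} if it contains a singular matrix, and the \emph{regularity radius} is
\begin{equation*}
\rr(A,\Delta):=\min\{\delta\geq0\mid \imace{A}_{\delta\Delta}\text{ is singular}\},
\end{equation*}
with $\min\emptyset=\infty$. In numerical analysis it is called the componentwise distance to singularity.

Poljak and Rohn~\cite{PR} proved that computing the radius is NP-hard. On the positive side, Hartman and Hlad\'ik~\cite[Theorem~3.1]{HH} gave a polynomial test for $\rr(A,\Delta)=\infty$. We ask how much more than finiteness can be determined efficiently. An algorithm has \emph{ratio} $\alpha$ if it returns $\delta\in[0,\infty]$ with
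\begin{equation*}
\rr(A,\Delta)\leq\delta\leq\alpha\,\rr(A,\Delta).
\end{equation*}
A randomized algorithm has to do so with probability at least $2/3$. Any finite ratio includes a test of finiteness.

Earlier work offers two kinds of estimates. The first is specific to uniform weights $\Delta=ee^T$, where $e$ is the all-ones vector. Here the radius equals $1/\|A^{-1}\|_{\infty,1}$ by~\cite{PR}, and semidefinite programming approximates this norm within a constant factor; see Alon and Naor~\cite{AN} and, for the radius, Hartman and Hlad\'ik~\cite{HH16}. Positive weights of rank one reduce to this case~\cite{HH}.

The second kind applies to all weights and uses the spectral radius $\rho$. Following a conjecture of Demmel~\cite{Dem}, Rump~\cite{Rum97,Rum99} proved
\begin{equation}\label{eq:perron}
\frac{1}{\rho(|A^{-1}|\Delta)}\leq\rr(A,\Delta)\leq\frac{\gamma(n)}{\rho(|A^{-1}|\Delta)}
\end{equation}
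with $\gamma(n)=(3+2\sqrt2)n$, and he conjectured that $\gamma(n)=n$ suffices. Zhang~\cite[Corollary~4.2]{Zha} confirmed this in 2026 using Ball's plank theorem. Both inequalities are then sharp, so \eqref{eq:perron} cannot give a smaller ratio. To our knowledge, no polynomial algorithm with ratio $o(n)$ was known for general $\Delta$.

As for lower bounds, Coxson and DeMarco~\cite{CD} showed that ratios arbitrarily close to $1$ are unattainable in polynomial time unless $\mathrm{P}=\mathrm{NP}$. Fu~\cite{Fu} excluded all finite ratios for the real structured singular value. In that model, however, a parameter may be repeated, and even finiteness is NP-hard, so the result does not apply to interval matrices.

\subsection{Structure of the paper}
Section~\ref{s:cycle} recalls Rump's cycle bound in a constructive form, which also decides finiteness. Section~\ref{s:rows} contains the central new inequality: for each $s$, the radius is approximated within $O(n/s)$ either by the cycle bound, or by perturbing only $s$ rows, and in the latter case a fraction at least $2^{-s}$ of all choices of rows works. Section~\ref{s:alg} derives the main result, Theorem~\ref{thm:main}: a randomized algorithm with ratio $\alpha$ and running time $2^{O(n/\alpha)}L^{O(1)}$, where $L$ is the bit size of the rational input. This is polynomial for $\alpha$ of order $n/\log n$. Section~\ref{s:hard} shows that this order is optimal under randomized Gap-ETH, and it gives slightly weaker lower bounds under weaker hypotheses.

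We write $[n]=\{1,\dots,n\}$, and $e_i$ is the $i$th unit vector. The diagonal matrix with diagonal $y$ is $D_y$. For $S\subseteq[n]$, the diagonal matrix $D_S$ has ones at the positions in $S$ and zeros elsewhere. Thus $\rr(A,D_S\Delta)$ is the radius when only the rows in $S$ may be perturbed.

\section{Finiteness of the radius and the cycle bound}\label{s:cycle}

Let $A$ be nonsingular. Then $A-E$ is singular if and only if $I-EA^{-1}$ is. Moreover, $|E|\leq\delta\Delta$ implies $|EA^{-1}|\leq\delta M$, where
\begin{equation*}
M:=\Delta|A^{-1}|.
\end{equation*}
Let $\zeta$ be the maximum of $(M_{i_1i_2}M_{i_2i_3}\cdots M_{i_\ell i_1})^{1/\ell}$ over all cycles of distinct indices, $\ell\geq1$. If $\zeta=0$, then the digraph of $M$ is acyclic, every such $EA^{-1}$ is nilpotent, and $\rr(A,\Delta)=\infty$.

Suppose that $z\geq\zeta>0$. We use a classical diagonal scaling; see, e.g., \cite[Section~2.4]{MVV}. Let $u_i$ be the largest product of entries of $M/z$ along a walk starting at $i$, the empty walk having product $1$. No cycle has product above $1$, so the maximum is attained on a path, and $M_{ij}u_j\leq zu_i$. Hence $U:=D_u$ satisfies
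\begin{equation}\label{eq:scale}
U^{-1}MU\leq z\,ee^T.
\end{equation}
For rational data, $u$ is found in polynomial time by the Bellman--Ford algorithm with products in place of sums.

We will also use the following observation. If $w\neq0$ is supported in $S$, then
\begin{equation}\label{eq:obs}
|w|\leq\kappa|Hw|\quad\Longrightarrow\quad I-DH\text{ is singular for some }D\text{ with }|D|\leq\kappa D_S.
\end{equation}
Indeed, put $D_{ii}=w_i/(Hw)_i$ if $w_i\neq0$ and let all other entries be zero. Then $DHw=w$.

The next lemma is Rump's cycle bound~\cite{Rum97,Rum99}, with the constant $20$ in place of $3+2\sqrt2$. We include his argument because we need the singular matrix itself, computed in rational arithmetic.

\begin{lemma}\label{lem:cycle}
Let $A,\Delta$ be rational, $A$ nonsingular and $\zeta>0$. In polynomial time one can compute a rational $z\geq\zeta$ and a singular matrix in $\imace{A}_{(20/z)\Delta}$. Moreover,
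\begin{equation*}
\frac1{nz}\leq\rr(A,\Delta)\leq\frac{20}{z}\leq\frac{20}{\zeta}.
\end{equation*}
\end{lemma}

\begin{proof}
Find a cycle attaining $\zeta$ by the multiplicative version of Karp's algorithm~\cite{Kar}, comparing roots by raising them to integer powers. After renumbering, the cycle is $1,2,\dots,\ell$. Write $i^+$ for the successor of $i$ on it. Compute a rational $z$ with $\zeta\leq z\leq(1+\frac1{2n})\zeta$, and take $U$ from \eqref{eq:scale}. The entries of $U^{-1}MU/z$ are at most $1$, and their product along the cycle is $(\zeta/z)^\ell\geq1/2$. So each entry on the cycle is at least $1/2$.

Put $E_{ij}:=\Delta_{ij}\sgn\bigl((A^{-1})_{j,i^+}\bigr)$ for $i\leq\ell$, and let the other rows of $E$ be zero. Then $H:=U^{-1}EA^{-1}U/z$ satisfies $|H|\leq ee^T$ and $H_{i,i^+}\geq1/2$ for $i\leq\ell$. Let $w_j=\pm5^{-j}$ for $j\leq\ell$ and $w_j=0$ otherwise. The signs are chosen successively so that $w_{i+1}\sum_{j\leq i}H_{ij}w_j\geq0$. For $i<\ell$ we get
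\begin{equation*}
|(Hw)_i|\geq\tfrac12\,5^{-i-1}-\sum_{j\geq i+2}5^{-j}=\tfrac1{20}\,5^{-i},
\end{equation*}
and $|(Hw)_\ell|\geq\frac1{10}-\sum_{j\geq2}5^{-j}=\frac1{20}$. Thus $|w|\leq20|Hw|$, and \eqref{eq:obs} gives $D$ with $|D|\leq20I$ such that $I-DH$ is singular. Since $D$ commutes with $U$, the matrix $A-DE/z$ is singular.

For the lower bound, let $A-E'$ be singular with $|E'|\leq\delta\Delta$. Then $U^{-1}E'A^{-1}U$ has the eigenvalue $1$ and entries of modulus at most $\delta z$, so $n\delta z\geq1$.
\end{proof}

In particular, $\rr(A,\Delta)=\infty$ exactly when $A$ is nonsingular and the digraph of $M$ is acyclic.

\section{Bounding the regularity radius using few rows}\label{s:rows}

The cycle bound is poor when a matrix with entries in $[-1,1]$ has a very large real eigenvalue. We show that such an eigenvalue can be detected on small random sets of indices. For symmetric matrices there are related results in property testing; see Bakshi, Chepurko and Jayaram~\cite{BCJ}. Our matrices are not symmetric, and a small perturbation can move their eigenvalues far away or off the real line. We therefore work with an exact identity for determinants.

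\subsection{Matrices with bounded entries}
Fix $H\in\R^{n\times n}$ with $|H|\leq ee^T$. Call $S\subseteq[n]$ \emph{safe} if $I-DH$ is nonsingular for all real $D$ with $|D|\leq2D_S$, and \emph{unsafe} otherwise. Subsets of safe sets are safe. Put
\begin{equation*}
X_S:=I-D_SH.
\end{equation*}

\begin{lemma}\label{lem:safe}
If $S$ is safe and $|S|=m$, then
\begin{equation*}
2^{-m}\leq\det X_S\leq(3/2)^m
\qquad\text{and}\qquad
\|X_S^{-1}e_i\|_1\leq3^m\quad\text{for all }i\notin S.
\end{equation*}
\end{lemma}

\begin{proof}
By continuity, $\det(I-DH)>0$ whenever $|D|\leq2D_S$. For $j\in S$, the function $g(t):=\det\bigl(I-(D_{S\setminus\{j\}}+te_je_j^T)H\bigr)$ is therefore affine and positive on $[-2,2]$. Hence $g(1)/g(0)\in[1/2,3/2]$, and the first claim follows by induction on $m$.

Let $v:=X_S^{-1}e_i$. Then $v_i=1$, the vector $v$ vanishes outside $S\cup\{i\}$, and $v_j=(Hv)_j$ for $j\in S$. Order $S$ so that $|v_{j_1}|\leq\dots\leq|v_{j_m}|$, and put $\sigma_t:=1+|v_{j_1}|+\dots+|v_{j_t}|$. Suppose that $|v_{j_{t+1}}|>2\sigma_t$ for some $0\leq t<m$. Let $T:=\{j_{t+1},\dots,j_m\}$ and $w:=D_Tv\neq0$. Since $\|v-w\|_1=\sigma_t$, we have
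\begin{equation*}
|(Hw)_j|\geq|v_j|-\sigma_t\geq|w_j|/2,\qquad j\in T.
\end{equation*}
By \eqref{eq:obs} the set $T$ is unsafe, a contradiction. So $\sigma_{t+1}\leq3\sigma_t$ for all $t$, and $\|v\|_1=\sigma_m\leq3^m$.
\end{proof}

In the next proof we average the identity $\adj(X)X=\det(X)I$ over random sets. As in the Margulis--Russo formula of percolation theory, only the boundary between safe and unsafe sets contributes.

\begin{proposition}\label{prop:sample}
Let $|H|\leq ee^T$ and $s\in[n]$. If $H$ has a real eigenvalue that is at least $18n/s$, then a fraction at least $2^{-s}$ of the $s$-element subsets of $[n]$ is unsafe.
\end{proposition}

\begin{proof}
Denote the eigenvalue by $1/q$, and let $x\neq0$ be a real vector with $x=qHx$. Put $k:=qn$. The eigenvalue is at most $n$, so $1\leq k\leq s/18$. Also $q<1$, and $|x_i|\leq q\|x\|_1$ for all $i$. Define
\begin{equation*}
\pi(S):=q^{|S|}(1-q)^{n-|S|},\qquad Z:=\sum_{S\text{ safe}}\pi(S)\det X_S.
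\end{equation*}
From $\det(X_S)\,x=\adj(X_S)X_Sx$ we obtain
\begin{equation}\label{eq:avg}
Zx=\sum_{i=1}^n\ \sum_{S\text{ safe}}\pi(S)\,(X_Sx)_i\,\adj(X_S)e_i.
\end{equation}

Fix $i$, and pair each set $T\not\ni i$ with $T':=T\cup\{i\}$. The matrices $X_T$ and $X_{T'}$ differ only in row $i$, and column $i$ of the adjugate does not depend on that row. Hence $\adj(X_T)e_i=\adj(X_{T'})e_i$. Furthermore,
\begin{equation*}
\pi(T')(X_{T'}x)_i=\frac{q}{1-q}\,\pi(T)\Bigl(1-\frac1q\Bigr)x_i=-\pi(T)x_i=-\pi(T)(X_Tx)_i.
\end{equation*}
So the two terms cancel in \eqref{eq:avg} when both sets are safe. If $T'$ is safe, then so is $T$. What remains is
\begin{equation*}
Zx=\sum_{\substack{(T,i):\ T\text{ safe},\\ T\cup\{i\}\text{ unsafe}}}\pi(T)\,x_i\,\adj(X_T)e_i.
\end{equation*}
In each term, $\|\adj(X_T)e_i\|_1\leq(9/2)^{|T|}$ by Lemma~\ref{lem:safe}, and
$\pi(T)|x_i|\leq q\pi(T)\|x\|_1\leq\pi(T\cup\{i\})\|x\|_1$. An unsafe set $S$ arises as $T\cup\{i\}$ in at most $|S|$ ways. Taking norms, and using the lower bound of Lemma~\ref{lem:safe}, we get
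\begin{equation*}
\sum_{S\text{ safe}}\pi(S)2^{-|S|}\leq Z\leq\sum_{S\text{ unsafe}}\pi(S)\,|S|\,(9/2)^{|S|-1}.
\end{equation*}
Add $\sum_{S\text{ unsafe}}\pi(S)2^{-|S|}$ to both ends. Since $1+m(9/2)^{m-1}\leq(9/2+1)^m\leq6^m$, this gives
\begin{equation}\label{eq:mass}
\exp(-k)\leq(1-q/2)^n\leq\sum_{S\text{ unsafe}}\pi(S)\,6^{|S|}.
\end{equation}

Now draw $S$ with probability $\pi(S)6^{|S|}/(1+5q)^n$. This means that the indices are included independently with probability $6q/(1+5q)\leq6q$. By \eqref{eq:mass}, $S$ is unsafe with probability at least $\exp(-6k)$. The expectation of $\exp(|S|)$ is at most $(1+11q)^n\leq\exp(11k)$, so by Markov's inequality $|S|>s$ has probability at most $\exp(11k-s)\leq\exp(-7k)$. As $1\leq k\leq s/18$,
\begin{equation*}
\Pr(S\text{ is unsafe and }|S|\leq s)\geq\exp(-6k)-\exp(-7k)\geq\exp(-7k)\geq2^{-s}.
\end{equation*}
Given its size, $S$ is uniformly distributed. Hence for some $m\leq s$, a fraction at least $2^{-s}$ of the $m$-element sets is unsafe. This fraction is nondecreasing in $m$, because supersets of unsafe sets are unsafe.
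\end{proof}

\subsection{General radius matrix}
Clearly $\rr(A,\Delta)\leq\rr(A,D_S\Delta)$ for each $S$. We now show that these upper bounds are good whenever the cycle bound is not.

\begin{theorem}\label{thm:rows}
Let $A$ be nonsingular, $\zeta>0$ and $s\in[n]$. At least one of the following holds.
\begin{enumerate}
\item[(a)] $1/\zeta\leq18\,(n/s)\rr(A,\Delta)$.
\item[(b)] $\rr(A,D_S\Delta)\leq36\,(n/s)\rr(A,\Delta)$ for a fraction at least $2^{-s}$ of the $s$-element sets $S\subseteq[n]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $r:=\rr(A,\Delta)$ and $q:=s/(18n)$, and suppose that (a) fails, that is, $r\zeta<q$. Choose $E$ with $|E|\leq r\Delta$ such that $A-E$ is singular, and take $U$ from \eqref{eq:scale} with $z=\zeta$. The matrix $H:=U^{-1}EA^{-1}U/q$ has the eigenvalue $1/q=18n/s$, and $|H|\leq(r\zeta/q)ee^T\leq ee^T$. So Proposition~\ref{prop:sample} applies. If $S$ is unsafe, then $I-DH$ is singular for some $|D|\leq2D_S$. Then $A-DE/q$ is singular, and $|DE/q|\leq(2r/q)D_S\Delta$. This proves (b).
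\end{proof}

\begin{example}
Let $A=I$, so that $\rr(A,\Delta)=1/\rho(\Delta)$. For $\Delta=ee^T$ we have $\rr(A,\Delta)=1/n$, $\zeta=1$ and $\rr(A,D_S\Delta)=1/|S|$. So alternative (b) is needed, and its factor $n/s$ has the right order. If $\Delta$ is the permutation matrix of an $n$-cycle, then $\rr(A,\Delta)=1$, while $\rr(A,D_S\Delta)=\infty$ for every $S\neq[n]$. So alternative (a) is needed as well.
\end{example}

\section{Approximation algorithm}\label{s:alg}

With $s$ perturbed rows there may still be $sn$ uncertain entries. Nevertheless, the standard orthant decomposition of the Oettli--Prager inequality~\cite{OP,Roh89}, applied to $A^T$, has only $2^s$ cases.

\begin{lemma}\label{lem:lp}
Let $A,\Delta,\delta$ be rational, $A$ nonsingular and $S\subseteq[n]$. By solving $2^{|S|}$ linear programs of polynomial size, one can find a singular matrix in $\imace{A}_{\delta D_S\Delta}$ or conclude that there is none.
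\end{lemma}

\begin{proof}
For each $y$ with entries $\pm1$ on $S$ and $0$ elsewhere, consider the linear system
\begin{equation}\label{eq:lp}
-\delta\Delta^TD_yp\leq A^Tp\leq\delta\Delta^TD_yp,\qquad D_yp\geq0,\qquad y^Tp=1.
\end{equation}
Suppose that $p^T(A-E)=0$ with $p\neq0$ and $|E|\leq\delta D_S\Delta$. Then $|A^Tp|\leq\delta\Delta^TD_S|p|$, and $D_Sp\neq0$ since $A$ is nonsingular. So a multiple of $p$ solves \eqref{eq:lp} for some $y$. Conversely, a solution of \eqref{eq:lp} yields a vector $t$ with $|t|\leq\delta e$ and $A^Tp=D_t\Delta^TD_yp$. Then $A-D_y\Delta D_t$ is the required singular matrix.
\end{proof}

Given $A$, $\Delta$ and $\alpha>1$, the algorithm proceeds as follows.
\begin{enumerate}
\item If $A$ is singular, return $0$ and $A$. If the digraph of $M$ is acyclic, return $\infty$.
\item Compute $z$ and a singular matrix in $\imace{A}_{(20/z)\Delta}$ by Lemma~\ref{lem:cycle}.
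\item If $\alpha<360$, bisect the interval $[1/(nz),20/z]$, using Lemma~\ref{lem:lp} with $S=[n]$, until its length is at most $(\alpha-1)/(nz)$. Return the upper endpoint and its singular matrix.
\item Otherwise put $s:=\lceil360n/\alpha\rceil\leq n$ and draw $2^{s+1}$ independent uniform $s$-element sets $S$. Apply Lemma~\ref{lem:lp} to each of them and to each $\delta=2^j/(nz)<20/z$, $j=0,1,\dots$. Return the least $\delta$ for which a singular matrix has been found in this step or in step~2, together with that matrix.
\end{enumerate}

\begin{theorem}\label{thm:main}
For rational $A$, $\Delta\geq0$ and $\alpha>1$ of total bit size $L$, the algorithm runs in time $2^{O(n/\alpha)}L^{O(1)}$. It returns $\infty$ if and only if $\rr(A,\Delta)=\infty$. Otherwise it always returns a rational $\delta\geq\rr(A,\Delta)$ and a singular matrix in $\imace{A}_{\delta\Delta}$, and with probability at least $2/3$,
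\begin{equation*}
\delta\leq\alpha\,\rr(A,\Delta).
\end{equation*}
\end{theorem}

\begin{proof}
Steps~1 and~2 are deterministic and polynomial, and they are correct by Section~\ref{s:cycle}. Let $r:=\rr(A,\Delta)$, and recall that $r\geq1/(nz)$. Step~3 returns $\delta\leq r+(\alpha-1)/(nz)\leq\alpha r$. It takes time $2^nL^{O(1)}$, and here $n<360n/\alpha$.

Step~4 takes time $4^sL^{O(1)}$. In case (a) of Theorem~\ref{thm:rows}, its output satisfies
\begin{equation*}
\delta\leq20/z\leq20/\zeta\leq360\,(n/s)\,r\leq\alpha r.
\end{equation*}
In case (b), with probability at least $1-(1-2^{-s})^{2^{s+1}}\geq1-\exp(-2)>2/3$, some drawn set has $r_S:=\rr(A,D_S\Delta)\leq36(n/s)r$. Since $r_S\geq1/(nz)$, one of the numbers $2^j/(nz)$, $j\geq0$, lies in $[r_S,2r_S)$. Either it is at least $20/z$, or it is tested and the test finds a singular matrix. In both cases $\delta\leq2r_S\leq72(n/s)r\leq\alpha r$.
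\end{proof}

Every answer is an upper bound, so the least answer from several runs fails with exponentially small probability. One can also remove the randomness by trying all of the at most $n^s$ sets in step~4. Taking $\alpha$ of order $n/\log n$ in the randomized version and of order $n$ in the deterministic one gives the following.

\begin{corollary}\label{cor:poly}
Fix $\eps>0$. For all sufficiently large $n$, the radius $\rr(A,\Delta)$ of rational $n\times n$ data can be approximated with ratio $\eps n/\log n$ in randomized polynomial time, and with ratio $\eps n$ in deterministic polynomial time.
\end{corollary}

\begin{question}
Is the ratio $O(n/\log n)$ attainable in deterministic polynomial time?
\end{question}

\section{Hardness of approximation}\label{s:hard}

In this section $\Delta=I$, so only the diagonal is perturbed. We first describe an operation that makes radii below $1$ much smaller while radii at least $1$ stay at least $1$. We then apply it to an encoding of satisfiability.

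\subsection{Amplification of a gap}
Let $K\in\R^{N\times N}$ have the entries $K_{ab}=\sgn(a-b)$. This matrix is Rump's example of a linear gap between the Perron root and the sign-real spectral radius~\cite[Lemma~5.6]{Rum97}. Our analysis uses the Cayley transform, which also links the latter quantity to P-matrices~\cite{Rum03}.

\begin{lemma}\label{lem:amp}
Let $B$ be a real square matrix, let $N$ be odd, and put $B_N:=B\otimes ee^T+I\otimes K$ with $e\in\R^N$. If $\rr(B,I)\geq1$, then $\rr(B_N,I)\geq1$. If $\rr(B,I)<1$, then
\begin{equation*}
\rr(B_N,I)=\tanh\Bigl(\frac1N\artanh\rr(B,I)\Bigr).
\end{equation*}
\end{lemma}

\begin{proof}
Index the coordinates by pairs $(i,a)$, where $i$ is an index of $B$ and $a\in[N]$. Let $D$ be diagonal with entries $d_{ia}\in(-1,1)$, and put $\theta_i:=\tanh\bigl(\sum_a\artanh d_{ia}\bigr)$. As the $d_{ia}$ range over $[-\delta,\delta]$ with $\delta<1$, the vector $\theta$ ranges over the box $|\theta_i|\leq\tanh(N\artanh\delta)$. So it suffices to show that $B_N-D$ is singular if and only if $B-D_\theta$ is.

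For a vector $x=(x_{ia})$ define $t_i:=\sum_ax_{ia}$, $g:=Bt$ and
\begin{equation*}
p_{ia}:=g_i-t_i+2\sum_{b\leq a}x_{ib},\qquad a=0,\dots,N.
\end{equation*}
Then $p_{i0}=g_i-t_i$, $p_{iN}=g_i+t_i$, and
\begin{equation*}
x_{ia}=\tfrac12(p_{ia}-p_{i,a-1}),\qquad (B_Nx)_{ia}=\tfrac12(p_{ia}+p_{i,a-1}).
\end{equation*}
Hence $B_Nx=Dx$ is equivalent to
\begin{equation}\label{eq:rec}
p_{ia}=-\frac{1+d_{ia}}{1-d_{ia}}\,p_{i,a-1}\qquad\text{for all }i\text{ and }a\in[N].
\end{equation}
As $N$ is odd, \eqref{eq:rec} implies $p_{iN}=-\frac{1+\theta_i}{1-\theta_i}p_{i0}$, which says that $g_i=\theta_it_i$. Thus $(B-D_\theta)t=0$. If $t=0$, then all $p_{i0}$ vanish, and \eqref{eq:rec} forces $x=0$. This proves one implication.

Conversely, let $t\neq0$ and $g:=Bt=D_\theta t$. Put $p_{i0}:=g_i-t_i$, define $p_{ia}$ by \eqref{eq:rec}, and let $x_{ia}:=(p_{ia}-p_{i,a-1})/2$. Then $p_{iN}=(1+\theta_i)t_i=g_i+t_i$, so $\sum_ax_{ia}=t_i$. Therefore $x\neq0$, the quantities $t,g,p$ are those associated with $x$ above, and $B_Nx=Dx$.
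\end{proof}

\subsection{Encoding of satisfiability}
Consider formulas in conjunctive normal form with three literals per clause. A formula with $c$ clauses is \emph{$\eta$-unsatisfiable} if every assignment violates at least $\eta c$ of them. The next lemma combines the usual passage through not-all-equal clauses with the encoding of a bilinear form in a block matrix; cf.~\cite{PR,Rum97}.

\begin{lemma}\label{lem:sat}
Given a formula with $c$ clauses and a rational $\eta\in(0,1]$, one can construct in polynomial time a rational matrix $B$ of order at most $10c$ with the following properties. If the formula is satisfiable, then $\rr(B,I)\leq\tanh\bigl(\frac12\ln(24/\eta)\bigr)$. If it is $\eta$-unsatisfiable, then $\rr(B,I)\geq1$.
\end{lemma}

\begin{proof}
Let $y\in\{\pm1\}^m$ have one coordinate for each occurring variable, one coordinate $w_C$ for each clause $C$, and one more coordinate $f$. Then $m\leq5c$. A literal is represented by the coordinate of its variable or by its negative, and it is regarded as true if it differs from $f$. On signs, the form $\nu(a_1,a_2,a_3):=\sum_{i<j}(a_i-a_j)^2$ equals $0$ if all arguments agree and $8$ otherwise. Define a symmetric positive semidefinite matrix $P$ by the identity of quadratic forms
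\begin{equation*}
y^TPy=\sum_{C=(\ell_1\vee\ell_2\vee\ell_3)}\bigl(\nu(\ell_1,\ell_2,w_C)+\nu(-w_C,\ell_3,f)\bigr).
\end{equation*}
A violated clause has $\ell_1=\ell_2=\ell_3=f$ and contributes $8$. A satisfied clause contributes at most $16$, and it attains $16$ with $w_C=f$ if $\ell_1\neq\ell_2$ and with $w_C=-\ell_1$ otherwise.

Put $\beta:=\sqrt{1-\eta/2}$ and $Q:=P/(16c\beta^2)$, which is a rational matrix. If the formula is satisfiable, then $(\beta y)^TQ(\beta y)=1$ for some sign vector $y$. If it is $\eta$-unsatisfiable, then $y^TQy\leq1$ for all sign vectors. In that case convexity and the Cauchy--Schwarz inequality give $u^TQv<1$ for all $u,v\in(-1,1)^m$. By the Schur complement formula,
\begin{equation}\label{eq:block}
\det\bigl(I-\diag(u,v)\,G\bigr)=1-u^TQv,\qquad\text{where}\quad G:=\begin{pmatrix}0&Q\\ ee^T&0\end{pmatrix}.
\end{equation}

In particular $\det(I-tG)=1-t^2e^TQe$, so $G$ has at most one positive eigenvalue. Choose $\tau\in\{1/3,1/2\}$ that is not an eigenvalue, and put $B:=(I-\tau G)(\tau I-G)^{-1}$. The map $\varphi(d):=(\tau-d)/(1-\tau d)$ is an involution of $(-1,1)$ with $\artanh\varphi(d)=\artanh\tau-\artanh d$. For a diagonal $D$ with entries in $(-1,1)$,
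\begin{equation*}
(B-D)(\tau I-G)=(I-\tau D)\bigl(I-\varphi(D)G\bigr).
\end{equation*}
Thus $B-D$ is singular if and only if $I-\varphi(D)G$ is. By \eqref{eq:block}, this never happens for an $\eta$-unsatisfiable formula. For a satisfiable formula it happens when $\varphi(D)=\diag(\beta y,\beta y)$. The diagonal entries of this $D$ satisfy
\begin{equation*}
\artanh|d|\leq\artanh\tau+\artanh\beta\leq\frac12\ln3+\frac12\ln\frac{4}{1-\beta^2}=\frac12\ln\frac{24}{\eta}.\qedhere
\end{equation*}
\end{proof}

\begin{proposition}\label{prop:gap}
Given a formula with $c$ clauses, a rational $\eta\in(0,1]$ and $n\geq10c$, one can construct a rational $n\times n$ matrix $A$, in time polynomial in $n$ and the size of $\eta$, such that
\begin{align*}
\rr(A,I)&\leq15c\ln(24/\eta)/n&&\text{if the formula is satisfiable},\\
\rr(A,I)&\geq1&&\text{if it is $\eta$-unsatisfiable}.
\end{align*}
\end{proposition}

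\begin{proof}
Take $B$ from Lemma~\ref{lem:sat}, and let $N$ be the largest odd integer not exceeding $n/(10c)$. Then $N\geq n/(30c)$. Extend $B_N$ to order $n$ by a direct sum with an identity matrix, whose radius is $1$. The claim follows from Lemma~\ref{lem:amp} and $\tanh t\leq t$ for $t\geq0$.
\end{proof}

\subsection{Lower bounds}
We use two standard hypotheses, both in their randomized form and stated in terms of the number $c$ of clauses. The Exponential Time Hypothesis (ETH) asserts that, for some $\lambda>0$, no randomized algorithm decides satisfiability in time $O(2^{\lambda c})$; see~\cite{IPZ} for the equivalence with the version that counts variables. Gap-ETH~\cite{Din,MR} asserts that, for some $\lambda,\eta\in(0,1)$, no such algorithm even distinguishes satisfiable formulas from $\eta$-unsatisfiable ones. We may take $\lambda$ and $\eta$ rational.

\begin{theorem}\label{thm:hard}
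Consider the approximation of $\rr(A,I)$ for rational $n\times n$ matrices $A$.
\begin{enumerate}
\item[(i)] Under Gap-ETH, no randomized polynomial algorithm has ratio $o(n/\log n)$.
\item[(ii)] Under Gap-ETH, there is $\kappa>0$ with the following property. If $\alpha(n)\geq1$ is rational, nondecreasing, computable in time polynomial in $n$, and $\alpha(n)=o(n/\log n)$, then no randomized algorithm has ratio $\alpha(n)$ and running time $2^{\kappa n/\alpha(n)}L^{O(1)}$.
\item[(iii)] Under ETH, no randomized polynomial algorithm has ratio $o\bigl(n/(\log n\log\log n)\bigr)$.
\item[(iv)] For every fixed $\eps\in(0,1)$, achieving the ratio $n^{1-\eps}$ is NP-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply an algorithm with ratio $\alpha(n)$ to the matrix of Proposition~\ref{prop:gap}. Comparing its answer with $1$ distinguishes the two kinds of formulas provided that
\begin{equation}\label{eq:sep}
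n/\alpha(n)>15c\ln(24/\eta).
\end{equation}
This condition also ensures $n\geq10c$. It suffices to treat large $c$.

For (i), take $\lambda,\eta$ from Gap-ETH. The construction and the algorithm together take time $O(n^b)$ for some integer $b\geq1$. Choose $n:=2^{\lfloor\lambda c/b\rfloor}$. The time is then $O(2^{\lambda c})$. The right-hand side of \eqref{eq:sep} is $O(\log n)$, so \eqref{eq:sep} holds for large $c$, a contradiction.

For (ii), take the same $\lambda,\eta$ and an integer $\Lambda\geq15\ln(24/\eta)$. Let $n$ be least with $n/\alpha(n)>\Lambda c$. Then \eqref{eq:sep} holds, and
\begin{equation*}
n/\alpha(n)\leq2(n-1)/\alpha(n-1)\leq2\Lambda c.
\end{equation*}
Since $\log n=o(n/\alpha(n))$, we have $n=2^{o(c)}$. Finding $n$, constructing $A$ and running the algorithm thus take time $2^{2\kappa\Lambda c+o(c)}$. This contradicts Gap-ETH for $\kappa:=\lambda/(4\Lambda)$.

For the last two parts put $\eta:=1/c$, so that every unsatisfiable formula is $\eta$-unsatisfiable. In (iii), choose $n$ as in (i), with $\lambda$ from ETH. The right-hand side of \eqref{eq:sep} is now $O(\log n\log\log n)$. In (iv), choose $n:=c^{\lceil2/\eps\rceil}$, so that the left-hand side is at least $c^2$.
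\end{proof}

Corollary~\ref{cor:poly} and Theorem~\ref{thm:hard} also hold for Rump's sign-real spectral radius $\rho^{\R}(G)$. This is the reciprocal of the least $\delta$ such that $I-DG$ is singular for some real $|D|\leq\delta I$, that is, the real structured singular value with nonrepeated scalar blocks. Indeed, $\rr(A,I)=1/\rho^{\R}(A^{-1})$ for nonsingular $A$, and
\begin{equation*}
\frac1{\rho^{\R}(G)}=\rr\left(\begin{pmatrix}I&0\\ G&I\end{pmatrix},\begin{pmatrix}0&I\\0&0\end{pmatrix}\right).
\end{equation*}

\begin{question}
Can the factor $\log\log n$ be removed from Theorem~\ref{thm:hard}(iii)?
\end{question}

\section{Conclusion}

The polynomial test for finiteness of the regularity radius extends to a randomized polynomial approximation with ratio $O(n/\log n)$ for arbitrary weights. This is asymptotically better than the sharp form of the spectral bound \eqref{eq:perron}. Any smaller ratio $\alpha>1$ can be had at the price of a factor $2^{O(n/\alpha)}$ in time. These results are unconditional, while their optimality, in the sense of Theorem~\ref{thm:hard}, depends on randomized Gap-ETH. The constants have not been optimized and are too large for practical use. Reducing them and removing the randomness remain open.

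\end{document}
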